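\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Comment}

\newcommand{\En}{\mathbb{E}_n}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title[Couplings for series quantile processes]{Couplings for Series Quantile Processes based on Convexity and Dyadic Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inference on a conditional quantile function estimated with many regressors rests on two strong approximations of the coefficient process, one pivotal and one Gaussian, due to Belloni, Chernozhukov, Chetverikov and Fern\'andez-Val. We give short, self-contained proofs of both. The pivotal coupling follows from convexity and Bernstein's inequality on a single net. For the Gaussian coupling we add a little noise to the Haar coefficients of the pivotal process, which makes them nearly Gaussian in total variation. The proofs use no VC theory, no empirical process maximal inequalities, no random matrix bounds, and neither Yurinskii's nor Strassen's theorem. We recover the original error bound for the pivotal coupling, and we weaken the growth condition for the Gaussian coupling from $m^7\zeta_m^6=o(n^{1-\varepsilon})$ to $m^3\zeta_m^2=o(n^{1-\varepsilon})$, where $m$ is the number of regressors and $\zeta_m$ bounds their Euclidean norm.
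\end{abstract}

\maketitle

\section{Introduction}

Quantile regression (QR), introduced by Koenker and Bassett \cite{KB78}, describes how covariates move each part of the distribution of an outcome. In its series version, the conditional $u$-quantile $Q(u,x)$ is approximated by $Z(x)'\beta(u)$, where the dimension $m$ of $Z(x)$ grows with the sample size $n$. A confidence band that covers many quantile indices at once requires the distribution of the whole process $u\mapsto\sqrt n(\hat\beta(u)-\beta(u))$. Because the dimension grows, there is in general no limit law to appeal to.

Belloni, Chernozhukov, Chetverikov and Fern\'andez-Val \cite{BCCF} solved this problem by coupling. Their central result has two parts: the process is uniformly close to a conditionally pivotal process (their Theorem 2) and, under a stronger growth condition, to a conditionally Gaussian process (their Theorem 5). Their inference methods, which we do not revisit, are built on this result. Here we prove both parts by elementary arguments. Their uniform rate of convergence (their Theorem 1) comes out as a by-product.

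The original proof of the pivotal coupling studies the subgradient of the QR criterion, which is discontinuous in the coefficients. It needs entropy bounds for several VC-type classes, maximal inequalities developed for the purpose, a preliminary rate of convergence, and linear programming duality. We work with increments of the criterion itself. These are Lipschitz in the coefficients, so a union bound over one fine net controls them, and convexity then locates the estimator in a single step.

The original proof of the Gaussian coupling applies Yurinskii's theorem on a grid of quantile indices. The error is polynomial in the size of the grid. The grid must therefore be coarse, and the oscillations between its points are handled by further maximal inequalities and a random matrix bound. We work with Haar coefficients, which at each level are sums with independent random signs. After a small Gaussian perturbation, they can be made \emph{equal}, with high probability, to the perturbed coefficients of a Brownian bridge. The error is only polylogarithmic in the size of the grid, so we can take mesh $n^{-3}$, where the oscillations are trivially small. As a result, the Gaussian coupling holds under the conditions that \cite{BCCF} imposes for the pivotal one.

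Both arguments draw on earlier ideas. The convexity method is that of Pollard \cite{P91} and Hjort and Pollard \cite{HP93}, extended to processes by Kato \cite{K09}, and our formula for the increments is a form of Knight's identity \cite{K98}. Closest to our first proof are Guerre and Sabbah \cite{GS12} and Lee, Song and Whang \cite{LSW15}. They take increments around the linear approximation, as we do, for local polynomial estimators of fixed dimension, and control them by a bracketing maximal inequality; Hong \cite{H03} used Bernstein's inequality in the pointwise problem. Our observation is that, in growing dimension and with approximation error, this device and one net already give the full bound of \cite{BCCF}.

In the second proof, the dyadic scheme goes back to Koml\'os, Major and Tusn\'ady \cite{KMT75}, and its Haar form to Koltchinskii \cite{K94} and Rio \cite{R94}. Lindeberg's replacement method with Gaussian smoothing also underlies Yurinskii's theorem \cite{Y78}; see Pollard \cite[Chapter 10]{P02}. Cattaneo, Masini and Underwood \cite{CMU25,CMU26} showed how that theorem improves when third moments match, and allowed for mismatched variances. Our Lemma \ref{lem:tv} is a simple total variation statement of the same kind. Hiding each observation's effect on a cumulative sum by placing noise on a binary tree is an idea from differential privacy (Dwork, Naor, Pitassi and Rothblum \cite{DNPR10}; Chan, Shi and Song \cite{CSS11}). We have not seen these ingredients combined to couple the QR process.

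Among later treatments of the series problem, Chao, Volgushev and Cheng \cite{CVC17} use empirical process theory to obtain Bahadur representations with exponential tail bounds, and prove weak convergence of scalar projections. Cattaneo, Feng and Shigida \cite{CFS24} obtain weaker growth conditions for locally supported bases, using a Yurinskii-type coupling. The results below assume no local structure and approximate the full coefficient vector in the Euclidean norm.

{\bf Plan of the paper.} Section \ref{sec:framework} sets up the model and the conditions, and Section \ref{sec:results} states the results. Appendix \ref{app:prelim} records a few basic facts. Appendices \ref{app:pivotal} and \ref{app:gaussian} contain the two proofs, which can be read independently of each other.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\|\cdot\|_\infty$ for the largest absolute coordinate, and $\|\cdot\|_F$ for the Frobenius norm. Sample averages are denoted by $\En$. By $a_n\lesssim b_n$ we mean $a_n\le Cb_n$ for all large $n$, with $C$ free of $n$, and by $A_n\lesssim_P b_n$ we mean $A_n=O_P(b_n)$. For random vectors, $\TV(\xi,\eta)=\sup_A|P(\xi\in A)-P(\eta\in A)|$, the supremum being over Borel sets.

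\section{The Series Framework}\label{sec:framework}

\subsection{Model and Estimator}
The setting is that of \cite{BCCF}. The outcome is $Y=Q(U,X)$, where $X$ has support $\cX$, the rank $U$ is uniform on $(0,1)$ and independent of $X$, and $Q(\cdot,x)$ is strictly increasing for each $x$. The regressors are $Z=Z(X)\in\RR^m$, and $\zeta_m=\sup_{x\in\cX}\|Z(x)\|$. All of these objects may change with $n$. The quantile indices range over a fixed compact set $\cU\subset(0,1)$.

With $\rho_u(z)=(u-1\{z<0\})z$, let $\beta(u)$ minimize $E[\rho_u(Y-Z'b)-\rho_u(Y-Q(u,X))]$ over $b\in\RR^m$. The estimator $\hat\beta(u)$ is any minimizer of the convex function
\[
\mathcal L_u(b)=\En[\rho_u(Y_i-Z_i'b)],\qquad Z_i=Z(X_i).
\]

\subsection{Regularity Conditions}
Let $F(\cdot|x)$, $f(\cdot|x)$ and $\mathcal Y_x$ be the distribution function, density and support of $Y$ given $X=x$. Fix $\kappa\in(0,\infty]$, with the convention $m^{-\infty}=0$. We use Condition S of \cite{BCCF}.

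\medskip\noindent
\textbf{Condition S.} \textit{With all bounds uniform in $n$ and $x\in\cX$:
\begin{itemize}
\item[S.1] The triples $(X_i,U_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,U,Y)$.
\item[S.2] On $\mathcal Y_x$, the density $f(\cdot|x)$ is bounded and has a bounded continuous derivative. For $u$ in the convex hull of $\cU$, $f(Q(u,x)|x)$ is bounded away from zero.
\item[S.3] The spectrum of $\Sigma=E[ZZ']$ lies in a fixed compact subset of $(0,\infty)$.
\item[S.4] $\sup_{u\in\cU}|Q(u,x)-Z(x)'\beta(u)|\lesssim m^{-\kappa}$.
\end{itemize}}

The derivative in S.2 is two-sided, except at the two extreme points of $\mathcal Y_x$, where the density may jump to zero. Thus $f(\cdot|x)$ is Lipschitz between these extremes, which is how the condition is used in \cite{BCCF}. Our only growth condition is the one in their Theorem 1:
\begin{equation}\label{eq:growth}
m\zeta_m^2\log^2n=o(n)\qquad\text{and}\qquad m^{-\kappa}\log n=o(1).
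\end{equation}

\subsection{Further Notation}
Define $\hat\Sigma=\En[Z_iZ_i']$ and
\[
J(u)=E\big[f(Q(u,X)|X)ZZ'\big],\qquad
\UU(u)=\frac1{\sqrt n}\sum_{i=1}^nZ_i\big(u-1\{U_i\le u\}\big).
\]
Given the regressors, the law of $\UU$ involves no unknown parameters. This is the sense in which it is pivotal.

\section{Strong Approximations for the Coefficient Process}\label{sec:results}

\subsection{Pivotal Coupling}
The first result contains Theorems 1 and 2 of \cite{BCCF}.

\begin{theorem}[Pivotal Coupling and Uniform Rate]\label{thm:pivotal}
Under Condition S and \eqref{eq:growth},
\[
\sup_{u\in\cU}\big\|\sqrt n(\hat\beta(u)-\beta(u))-J^{-1}(u)\UU(u)\big\|
\lesssim_P\frac{m^{3/4}\zeta_m^{1/2}\log^{1/2}n}{n^{1/4}}+\sqrt{m^{1-\kappa}\log n},
\]
and $\sup_{u\in\cU}\|\hat\beta(u)-\beta(u)\|\lesssim_P\sqrt{m/n}$.
\end{theorem}

\begin{remark}[Where the bound comes from]
Near $\beta(u)$, the criterion is nonlinear only through observations whose distance from the true quantile is of order at most $h_n=\zeta_m\sqrt{m/n}+m^{-\kappa}$. A step $v$ away from the linear approximation raises the criterion by a term of order $\|v\|^2$, while these observations contribute noise of order $\|v\|\sqrt{mh_n\log n/n}$. The bound is $\sqrt n$ times the radius at which the two balance. \qed
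\end{remark}

\subsection{Gaussian Coupling}
The second result replaces $\UU$ by a Gaussian process. As usual for couplings, the probability space may be enlarged to carry auxiliary randomness.

\begin{theorem}[Gaussian Coupling]\label{thm:gaussian}
Under Condition S and \eqref{eq:growth}, there is a process $G=G_n$ on $[0,1]$ that, given $(Z_i)_{i=1}^n$, is centered Gaussian with continuous paths and
\[
E\big[G(u_1)G(u_2)'\mid(Z_i)_{i=1}^n\big]=\hat\Sigma\,(u_1\wedge u_2-u_1u_2),
\]
and that satisfies
\[
\sup_{u\in[0,1]}\|\UU(u)-G(u)\|\lesssim_P\frac{m^{3/4}\zeta_m^{1/2}\log^{5/2}n}{n^{1/4}}.
\]
\end{theorem}

Since $\sup_{u\in\cU}\|J^{-1}(u)\|\lesssim1$ by S.2 and S.3, the two theorems and the triangle inequality give the following statement, whose growth conditions imply \eqref{eq:growth}.

\begin{corollary}[Both Couplings under One Set of Conditions]\label{cor:both}
Let Condition S hold, and let $m^3\zeta_m^2=o(n^{1-\varepsilon})$ and $m^{1-\kappa}=o(n^{-\varepsilon})$ for some $\varepsilon>0$. Then for every $\varepsilon'\in(0,\varepsilon/4)$, uniformly over $u\in\cU$ in the Euclidean norm,
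\[
\sqrt n(\hat\beta(u)-\beta(u))=J^{-1}(u)\UU(u)+o_P(n^{-\varepsilon'})=J^{-1}(u)G(u)+o_P(n^{-\varepsilon'}).
\]
\end{corollary}

\begin{remark}[Comparison of growth conditions]
Theorem 5 of \cite{BCCF} gives the Gaussian approximation under $m^7\zeta_m^6=o(n^{1-\varepsilon})$, and its authors leave open whether this is needed. As $\zeta_m\gtrsim1$, Corollary \ref{cor:both} contains that theorem and shows that the condition can be relaxed. When $\zeta_m$ is of order $\sqrt m$, as for B-splines, the requirement $m^{10}=o(n^{1-\varepsilon})$ becomes $m^4=o(n^{1-\varepsilon})$. We do not claim that the new condition is sharp. \qed
\end{remark}

\appendix

\section{Some Preliminary Facts}\label{app:prelim}

\subsection{Consequences of Condition S}
By S.2 and S.3, the eigenvalues of $J(u)$, $u\in\cU$, exceed a constant $\lambda>0$. Also, $E\|Z\|^2=\tr\Sigma$ is of order $m$, so $m\lesssim\zeta_m^2$.

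Because $F(Q(u,x)|x)=u$ and the density is bounded, $Q(u,x)$ stays a fixed distance away from the extremes of $\mathcal Y_x$ for $u\in\cU$. Using the Lipschitz property of $f$ within that distance and its boundedness beyond it, we get
\begin{equation}\label{eq:lip}
|f(y|x)-f(Q(u,x)|x)|\lesssim|y-Q(u,x)|,\qquad y\in\RR,\ u\in\cU,\ x\in\cX.
\end{equation}
Next, $\partial_uQ(u,x)=1/f(Q(u,x)|x)\lesssim1$ on the convex hull of $\cU$. With S.4, this gives $|Z'(\beta(u_1)-\beta(u_2))|\lesssim1$ for $u_1,u_2\in\cU$, and then S.3 gives
\begin{equation}\label{eq:diam}
\sup_{u_1,u_2\in\cU}\|\beta(u_1)-\beta(u_2)\|\lesssim1.
\end{equation}

\subsection{Spacings}
Let $\mathcal E$ be the event that no interval of length $n^{-3}$ contains two of the $U_i$. A union bound over pairs shows that $P(\mathcal E)\ge1-\binom n2\cdot2n^{-3}\ge1-1/n$.

\subsection{Textbook Inequalities}
We use the following three; see \cite{BLM13} for the first two.
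\begin{itemize}
\item \emph{Bernstein.} If $w_i$ are i.i.d.\ with $|w_i|\le a$ and $E[w_i^2]\le s^2$, then for $t>0$, $|\En[w_i]-E[w_1]|\le s\sqrt{2t/n}+2at/n$ with probability at least $1-2e^{-t}$.
\item \emph{Pinsker.} $2\TV(\xi,\eta)^2$ is at most the Kullback--Leibler divergence between the laws of $\xi$ and $\eta$.
\item \emph{Doob.} A right-continuous martingale $\xi$ in $\RR^m$ has $E\sup_{s\le t}\|\xi_s\|^2\le4E\|\xi_t\|^2$.
\end{itemize}

\section{Proof of Theorem \ref{thm:pivotal}}\label{app:pivotal}

Put
\[
r_n=\sqrt{m/n},\qquad h_n=\zeta_mr_n+m^{-\kappa},\qquad\delta_n=r_n\sqrt{h_n\log n}.
\]
Condition \eqref{eq:growth} says that $h_n\log n\to0$, so
\begin{equation}\label{eq:scales}
\frac{\zeta_mm\log n}{n}\le h_nr_n\log n=o(\delta_n)\qquad\text{and}\qquad\delta_n=o(r_n).
\end{equation}
For constants $M,K\ge1$, define
\[
\Theta=\big\{\theta=(u,b,v)\colon u\in\cU,\ \|b-\beta(u)\|\le Mr_n,\ \|v\|=K\delta_n\big\},
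\]
\[
w_\theta=\int_{Z'b}^{Z'(b+v)}\big(1\{Y\le y\}-1\{U\le u\}\big)\,dy .
\]
We take $n$ so large that $K\delta_n\le r_n$. With this understanding, the constants in this appendix may depend on $M$ but \emph{not on $K$}. In particular, S.4 gives, for $\theta\in\Theta$ and $s\in[0,1]$,
\begin{equation}\label{eq:window}
|Z'\beta(u)-Q(u,X)|\le C_0h_n\qquad\text{and}\qquad|Z'(b+sv)-Q(u,X)|\le C_0h_n.
\end{equation}

\medskip\noindent
{\bf Step 1} (Convexity). The Lipschitz function $y\mapsto\rho_u(Y-y)$ has derivative $1\{Y\le y\}-u$ at $y\ne Y$. Hence
\begin{equation}\label{eq:identity}
\mathcal L_u(b+v)-\mathcal L_u(b)=\En[w_\theta]-v'\UU(u)/\sqrt n .
\end{equation}
Steps 2 and 3 will show that, with probability at least $1-3/n$,
\begin{equation}\label{eq:key}
\big|\En[w_\theta]-v'J(u)\big(b-\beta(u)+v/2\big)\big|\le C_1K\delta_n^2\quad\text{for all }\theta\in\Theta.
\end{equation}
We apply this at the linear approximation $\tilde\beta(u)=\beta(u)+J^{-1}(u)\UU(u)/\sqrt n$.

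Given the regressors,
\[
\frac{\UU(u)}{1-u}=\frac1{\sqrt n}\sum_{i=1}^nZ_i\Big(\frac{1\{U_i>u\}}{1-u}-1\Big),\qquad 0\le u<1,
\]
is a martingale. With $\bar u=\max\cU$, Doob's inequality yields
\[
E\sup_{u\in\cU}\|\UU(u)\|^2\le\frac{4\bar u}{1-\bar u}\tr\Sigma\lesssim m.
\]
So, given $\alpha>0$, we can fix $M$ such that $\sup_{u\in\cU}\|\tilde\beta(u)-\beta(u)\|\le Mr_n$ with probability at least $1-\alpha$. Then fix $K>2C_1/\lambda$.

Suppose that this event and \eqref{eq:key} both hold, and take $b=\tilde\beta(u)$ in \eqref{eq:identity}. The terms linear in $v$ cancel, so for all $u\in\cU$ and $\|v\|=K\delta_n$,
\[
\mathcal L_u(\tilde\beta(u)+v)-\mathcal L_u(\tilde\beta(u))\ge\tfrac12\lambda K^2\delta_n^2-C_1K\delta_n^2>0.
\]
A convex function that is larger everywhere on a sphere than at its center has all its minimizers inside the sphere. Therefore
\[
\sup_{u\in\cU}\|\hat\beta(u)-\tilde\beta(u)\|\le K\delta_n\qquad\text{and}\qquad\sup_{u\in\cU}\|\hat\beta(u)-\beta(u)\|\le(M+1)r_n
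\]
with probability at least $1-\alpha-3/n$. These are the two claims, since $\sqrt n\,\delta_n=\sqrt{mh_n\log n}$ is at most the bound displayed in the theorem.

\medskip\noindent
{\bf Step 2} (Mean). The first-order condition for $\beta(u)$ is $E[Z\,F(Z'\beta(u)|X)]=uE[Z]$. Conditioning on $X$ and using it, we find
\[
E[w_\theta]=\int_0^1E\Big[Z'v\,\big\{F(Z'(b+sv)|X)-F(Z'\beta(u)|X)\big\}\Big]ds.
\]
By \eqref{eq:lip} and \eqref{eq:window}, the term in braces equals
\[
\big\{f(Q(u,X)|X)+O(h_n)\big\}\,Z'(b-\beta(u)+sv),
\]
uniformly in $X$, $s$ and $\theta$. The Cauchy--Schwarz inequality, S.3 and \eqref{eq:scales} now give, uniformly on $\Theta$,
\[
\big|E[w_\theta]-v'J(u)\big(b-\beta(u)+v/2\big)\big|\lesssim h_nr_n\|v\|\lesssim K\delta_n^2.
\]

\medskip\noindent
{\bf Step 3} (Fluctuation). Since $1\{U\le u\}=1\{Y\le Q(u,X)\}$, the integrand in $w_\theta$ vanishes unless $Y$ lies between $y$ and $Q(u,X)$. By \eqref{eq:window},
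\[
|w_\theta|\le|Z'v|\cdot1\{|Y-Q(u,X)|\le C_0h_n\}.
\]
Thus $|w_\theta|\le\zeta_mK\delta_n$, and $E[w_\theta^2]\lesssim h_nK^2\delta_n^2$ by S.2 and S.3.

Let $\Theta_0$ be a maximal $n^{-3}$-separated subset of $\Theta$. By \eqref{eq:diam}, the set $\Theta\subset\RR^{2m+1}$ has bounded diameter, so comparing volumes gives $\log|\Theta_0|\lesssim m\log n$. Apply Bernstein's inequality at each point of $\Theta_0$ with $t=\log(n|\Theta_0|)$. With probability at least $1-2/n$,
\[
\max_{\theta\in\Theta_0}\big|\En[w_\theta]-E[w_\theta]\big|\lesssim K\delta_n\Big(\sqrt{\frac{mh_n\log n}{n}}+\frac{\zeta_mm\log n}{n}\Big)\lesssim K\delta_n^2,
\]
where the last step uses \eqref{eq:scales}.

Each $\theta\in\Theta$ is within $n^{-3}$ of some $\theta_0=(u_0,b_0,v_0)\in\Theta_0$. Changing first the limits of integration and then the integrand,
\[
|w_\theta-w_{\theta_0}|\le3\zeta_mn^{-3}+\zeta_mK\delta_n\big|1\{U\le u\}-1\{U\le u_0\}\big|.
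\]
The last factor has expectation at most $n^{-3}$ and, on $\mathcal E$, sample average at most $1/n$. So on $\mathcal E$, passing from $\theta_0$ to $\theta$ changes each of $E[w_\theta]$ and $\En[w_\theta]$ by at most $(\zeta_m/n)(3n^{-2}+K\delta_n)$. This is $\lesssim K\delta_n^2$, because $1/n\lesssim\zeta_m/n\lesssim\delta_n$ by \eqref{eq:scales}. Together with Step 2, this proves \eqref{eq:key}. \qed

\section{Proof of Theorem \ref{thm:gaussian}}\label{app:gaussian}

\subsection{A Lemma on Smoothed Sums of Random Signs}
The bound below does not involve the dimension $k$, which is what lets us use a very fine grid.

\begin{lemma}[Normal Approximation in Total Variation]\label{lem:tv}
Let $a_1,\dots,a_n\in\RR^k$, let $V$ be a positive semidefinite $k\times k$ matrix, and let $\sigma>0$. Let $e_1,\dots,e_n$ be independent uniform signs, independent of $g\sim N(0,I)$, and let $T\sim N(0,V+\sigma^2I)$. Then
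\[
\TV\Big(\sum_{i=1}^ne_ia_i+\sigma g,\ T\Big)\le\frac1{\sigma^4}\sum_{i=1}^n\|a_i\|^4+\frac1{\sigma^2}\Big\|\sum_{i=1}^na_ia_i'-V\Big\|_F.
\]
\end{lemma}

\begin{proof}
Fix a Borel set $A$ and $x,a\in\RR^k$ with $a\ne0$. Let $\phi$ be the standard normal density. Conditioning on the component of $g$ along $a$ shows that
\[
\psi(t):=P(x+ta+\sigma g\in A)=\int\pi(s)\,\phi(s-t\|a\|/\sigma)\,ds
\]
for some function $0\le\pi\le1$. For $\gamma\sim N(0,1)$ we have $\int|\phi^{(4)}|=E|\gamma^4-6\gamma^2+3|\le\sqrt{24}<6$, so $|\psi^{(4)}|\le6\|a\|^4/\sigma^4$. The first three moments of $e_1$ and $\gamma$ agree, and Taylor's formula gives
\[
|E\psi(e_1)-E\psi(\gamma)|\le\frac{1+3}{4!}\sup|\psi^{(4)}|\le\frac{\|a\|^4}{\sigma^4}.
\]
Replace the $e_i$ by independent standard normals one at a time, each time conditioning on the other summands. At a total cost of $\sigma^{-4}\sum_i\|a_i\|^4$, we arrive at the law $N(0,\Gamma_1)$ with $\Gamma_1=\sum_ia_ia_i'+\sigma^2I$.

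Let $\Gamma_2=V+\sigma^2I$. The two Kullback--Leibler divergences between $N(0,\Gamma_1)$ and $N(0,\Gamma_2)$ add up to
\[
\tfrac12\tr\big(\Gamma_1^{-1}\Gamma_2+\Gamma_2^{-1}\Gamma_1-2I\big)=\tfrac12\big\|\Gamma_1^{-1/2}(\Gamma_1-\Gamma_2)\Gamma_2^{-1/2}\big\|_F^2\le\frac{\|\Gamma_1-\Gamma_2\|_F^2}{2\sigma^4}.
\]
Pinsker's inequality supplies the second term of the bound.
\end{proof}

\subsection{Construction of the Gaussian Process}
By \eqref{eq:growth} we may assume $m\lesssim\zeta_m^2\le n$. Put
\[
L=\lceil3\log_2n\rceil,\qquad\sigma=L\Big(\frac{m\zeta_m^2}{n}\Big)^{1/4},\qquad q=\frac1{n^2}\sum_{i=1}^n\|Z_i\|^4,
\]
and note that $E[q]\le\zeta_m^2\tr\Sigma/n\lesssim\sigma^4/L^4$. Steps 1--3 are conditional on $(Z_i)_{i=1}^n$. Let $G^0=\hat\Sigma^{1/2}B$, where $B(u)=W(u)-uW(1)$ and $W$ is a standard Brownian motion in $\RR^m$, independent of the data. Thus $G^0$ has the law required of $G$.

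\medskip\noindent
{\bf Step 1} (Haar coefficients). Level $j$, for $0\le j<L$, consists of the $2^j$ dyadic intervals of length $2^{-j}$ that partition $(0,1]$. For such an interval $D=(s,t]$ and a function $H\colon[0,1]\to\RR^m$, set
\[
\Delta_DH=2H\big(\tfrac{s+t}2\big)-H(s)-H(t),
\]
and let $\Delta H$ stack these vectors over all $L$ levels. The value of $H$ at the midpoint of $D$ is the average of its values at the endpoints plus $\Delta_DH/2$. If $H(0)=H(1)=0$, induction on the level therefore gives
\begin{equation}\label{eq:grid}
\max_{0\le l\le2^L}\|H(l2^{-L})\|\le L\max_D\|\Delta_DH\|\le L\sqrt m\,\|\Delta H\|_\infty.
\end{equation}

Let $\chi_D$ equal $-1$ on the left half of $D$, $+1$ on the right half, and $0$ elsewhere. Then
\[
\Delta_D\UU=\frac1{\sqrt n}\sum_{i=1}^nZ_i\chi_D(U_i),\qquad\Delta_DG^0=-\hat\Sigma^{1/2}\int_0^1\chi_D\,dW.
\]
The functions $\chi_D$ are orthogonal, so the vectors $\Delta_DG^0$ are independent, with laws $N(0,|D|\hat\Sigma)$. The level-$j$ part of $\Delta G^0$ is thus $N(0,V_j)$, where $V_j$ is block diagonal with $2^j$ blocks equal to $2^{-j}\hat\Sigma$.

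The level-$j$ part of $\Delta\UU$ is $\sum_ie_{ij}a_{ij}$. Here, if $D$ is the level-$j$ interval containing $U_i$, then $e_{ij}=\chi_D(U_i)$, and $a_{ij}\in\RR^{m2^j}$ equals $Z_i/\sqrt n$ in block $D$ and zero in the other blocks. The $e_{ij}$ encode the binary digits of the $U_i$, so they are independent uniform signs, and $a_{ij}$ is determined by $(e_{il})_{l<j}$. For fixed $j$, the matrices $a_{ij}a_{ij}'$ are independent and their means add up to $V_j$. Hence
\begin{equation}\label{eq:variance}
E\Big\|\sum_{i=1}^na_{ij}a_{ij}'-V_j\Big\|_F^2\le\sum_{i=1}^n\|a_{ij}\|^4=q.
\end{equation}

\medskip\noindent
{\bf Step 2} (Adding noise). Let $g$ and $g^0$ be standard normal vectors, independent of each other and of everything so far, and set
\[
S=\Delta\UU+\sigma g,\qquad T^0=\Delta G^0+\sigma g^0.
\]
Write $S_j$, $T^0_j$, $g_j$ for the level-$j$ parts. We pass from $T^0$ to $S$ through the vectors
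\[
(S_0,\dots,S_{j-1},T^0_j,\dots,T^0_{L-1}),\qquad j=0,\dots,L.
\]
The $j$th and $(j+1)$th of these differ only at level $j$. Condition on $e_{il}$ and $g_l$ for all $i$ and $l<j$, and on $T^0_l$ for $l>j$. This fixes the other levels and the vectors $a_{ij}$, and does not change the joint law of $(e_{ij})_{i=1}^n$, $g_j$ and $T^0_j$. Apply Lemma \ref{lem:tv}, average using \eqref{eq:variance}, and sum over $j$:
\begin{equation}\label{eq:tv}
\TV(S,T^0)\le L\Big(\frac q{\sigma^4}+\frac{\sqrt q}{\sigma^2}\Big).
\end{equation}

\medskip\noindent
{\bf Step 3} (Coupling). Let $p$ and $p^0$ be the densities of $S$ and $T^0$. Using fresh randomness, set $T=S$ with probability $1\wedge(p^0/p)(S)$, and otherwise draw $T$ from the density proportional to $(p^0-p)_+$. This is the usual maximal coupling: $T$ has density $p^0$, and $P(T\ne S)\le\TV(S,T^0)$. Moreover, $T$ is independent of $(G^0,g^0)$.

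Regress the Gaussian pair $(G^0,g^0)$ on $T^0$, and substitute $T$ for $T^0$:
\[
\begin{pmatrix}G(u)\\ \tilde g\end{pmatrix}
=\begin{pmatrix}G^0(u)\\ g^0\end{pmatrix}
+\operatorname{cov}\left(\begin{pmatrix}G^0(u)\\ g^0\end{pmatrix},T^0\right)\operatorname{var}(T^0)^{-1}(T-T^0).
\]
The regression residual is independent of $T^0$, it is independent of $T$, and $T$ has the law of $T^0$. So $(G,\tilde g)$ has the law of $(G^0,g^0)$. The formula also shows that $G$ has continuous paths and that $\Delta G+\sigma\tilde g=T^0+(T-T^0)=T$. Consequently,
\begin{equation}\label{eq:match}
\Delta(\UU-G)=\sigma(\tilde g-g)\qquad\text{on the event }\{T=S\}.
\end{equation}
The densities and covariances used here are measurable in $(Z_i)_{i=1}^n$, so $G$ is well defined jointly with the data.

\medskip\noindent
{\bf Step 4} (Error bound). Averaging \eqref{eq:tv} over the regressors gives $P(T\ne S)\lesssim L^{-3}+L^{-1}\to0$. Each of $g$ and $\tilde g$ has at most $2mn^3$ coordinates, all standard normal, so $\|g\|_\infty+\|\tilde g\|_\infty\lesssim_P\sqrt{\log n}$. By \eqref{eq:grid} and \eqref{eq:match},
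\[
\max_{0\le l\le2^L}\|(\UU-G)(l2^{-L})\|\lesssim_PL\sigma\sqrt{m\log n}\lesssim\frac{m^{3/4}\zeta_m^{1/2}\log^{5/2}n}{n^{1/4}}.
\]

It remains to leave the grid. Let $u^-$ be the largest grid point not exceeding $u$, so that $u-u^-\le n^{-3}$. On $\mathcal E$, we have $\|\UU(u)-\UU(u^-)\|\le2\zeta_m/\sqrt n$ for all $u$. The reflection principle and a union bound over the $2^L$ cells and the $m$ coordinates of $W$ give
\[
\sup_u\|B(u)-B(u^-)\|\lesssim_P\sqrt{mn^{-3}\log n}\lesssim n^{-1/2}.
\]
Since $G$ has the law of $\hat\Sigma^{1/2}B$ and $\|\hat\Sigma^{1/2}\|\le\zeta_m$, also $\sup_u\|G(u)-G(u^-)\|\lesssim_P\zeta_m/\sqrt n$. Finally, $\zeta_m/\sqrt n\le\zeta_m^{1/2}/n^{1/4}$, so both oscillations are absorbed by the bound on the grid. \qed

\end{document}
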